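# Counting Stable Ratio Rules from Multiple Gaussian Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust ratio rule mining replaces the squared residual of principal component analysis by a Steady Criterion Function (SCF). For one Gaussian source and the exponential criterion, the resulting energy is minimized by the leading eigenvector. We ask what happens when a fixed number $h\ge2$ of centered Gaussian sources in $R^d$ are pooled, and whether another criterion would do better. We count the stable rules, meaning the nondegenerate local minima of the population energy for the first rule, in the worst case over the sources. The count is governed by the order $q$ of the criterion, which is the least order of a constant-coefficient homogeneous linear differential equation satisfied by its weight as a function of the squared residual. For finite $q$ the count lies between $\Omega(d^{qh-1})$ and $O(d^{qh})$, and it is $\Theta(d^{qh})$ for positive mixtures of $q$ exponentials. For every other SCF, including the Cauchy and Huber criteria, two sources can create $e^{\Omega(\sqrt d)}$ stable rules. Thus no SCF improves on the $\Theta(d^h)$ growth of the exponential criterion, and no other SCF matches it.

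**Keywords:** Multiple Source Data Mining, Ratio Rule, Robust Statistics, Local Minima, Lower Bounds.

## 1 Introduction

A ratio rule, such as *bread : milk : butter = 3 : 2 : 1*, is a leading eigenvector of a covariance matrix (Korn, Labrinidis et al. 1998). Since eigenvectors are sensitive to outliers, Yan, Liu, Yang, Zhang, Cheng and Chen proposed the Robust and Adaptive Ratio Rule (RARR) algorithm. It runs stochastic gradient descent on the expected value of an SCF of the residual. They name two criteria, the exponential and the Cauchy, and choose the first as an example. Their Theorem 2 says that it recovers the principal subspace of one Gaussian source. They also assert that RARR converges to the leading eigenvector, and they suggest running it on several sources merged into one stream.

Energies of this kind go back to (Xu and Yuille 1995) and (Kamiya and Eguchi 2001). Local convergence and asymptotic stability of the associated algorithms are studied in (Higuchi and Eguchi 2004). It is well known that such energies can have unwanted local minima. Lerman and Zhang (2014) analyze the minimizers of $\ell_p$ energies for mixtures of subspaces, and (Maunu, Zhang et al. 2019) gives conditions for a benign landscape near a planted subspace. Bai and Lu (2024) study local maximizers of sums of convex functions of quadratic forms, a class which covers the exponential energy of a Gaussian mixture. We know of no earlier count of the local minima in terms of the dimension, the number of sources and the criterion. The nearest counting problem we know concerns the modes of Gaussian mixture densities (Améndola, Engström et al. 2020).

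In this paper, we classify all SCFs by this count. For fixed $h\ge2$ and growing $d$, the results are as follows.

| Criterion | Worst-case number of stable rules |
|---|---|
| Exponential | $\Theta(d^h)$ |
| Positive mixture of $q$ exponentials | $\Theta(d^{qh})$ |
| Any SCF of finite order $q$ | $\Omega(d^{qh-1})$ and $O(d^{qh})$ |
| Any other SCF (Cauchy, Huber, …) | at least $\exp(0.009\sqrt{hd})$ |

In the last case we can also obtain $2^{\Omega(d^{1/3})}$ stable rules that are pairwise nearly orthogonal. The examples contain no outliers, and their sources differ only by orthogonal transformations. So the single source guarantee cannot be carried over to pooled sources by any choice of SCF, and the two criteria named by Yan et al. lie at opposite ends of the classification.

Section 2 outlines the method and Section 3 defines the problem. Section 4 states the theorems, Section 5 describes the construction, and Section 6 concludes. All proofs are collected in the appendix.

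## 2 Overview of the Construction

A criterion of order $q$ sees each Gaussian source through $q$ quadratic forms in the candidate rule. The upper bound follows by counting solutions of polynomial equations.

The lower bounds have two parts. First, we build quartic polynomials on a sphere that use $n$ squared quadratic forms and have many local maxima. Second, we show that slightly rotated Gaussian sources reproduce any such polynomial at second order. The number of squares they can reproduce is controlled by the rank of a Hankel matrix, and we show that this rank reaches the order of the criterion.

## 3 Background Knowledge for Steady Criteria

Table 1 lists the main symbols.

Table 1. Notations and definitions

| Symbol | Meaning |
|---|---|
| $d\ge2$, $h$ | Number of attributes, number of sources |
| $\Sigma_j$, $\pi_j$ | Positive definite covariance and positive share of source $j$, with $\sum\pi_j=1$ |
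| $\rho$, $q$ | Criterion and its order |
| $S^{r-1}$ | Unit sphere of $R^r$ |
| $\lambda_{\max}$ | Largest eigenvalue of a real symmetric matrix |
| $\otimes$, $\circ$ | Kronecker product, entrywise product |

### 3.1 The Energy of a Pooled Stream

Following Yan et al., an SCF is a nonnegative, strictly increasing function $\rho\in C^1[0,\infty)$ whose weight $w(t)=\rho'(t)/2t$ is nonincreasing, has a finite limit at $0$, and tends to $0$ at infinity. Additive constants play no role. Put $\psi(s)=\rho(\sqrt s)$, so that $\psi'(s)=w(\sqrt s)>0$. The energy of the pooled stream is

$$J(m)=\sum_{j=1}^h\pi_jE\,\psi(\|X_j-mm^TX_j\|^2),\qquad X_j\sim N(0,\Sigma_j).$$

For a unit vector $m$, each residual $Y$ is a nondegenerate Gaussian vector in $m^\perp$. Since $\psi$ grows at most linearly, $J$ is real analytic in $m\in S^{d-1}$ and in the covariances. Every derivative of a source's energy has the form $E\{\psi(\|Y\|^2)P(Y)\}$, with a polynomial $P$ independent of $\psi$.

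The Gaussian integral in the appendix of Yan et al., together with the matrix determinant lemma, gives

$$E\,e^{-c\|X-mm^TX\|^2}=D_\Sigma(c)\,\big(m^T(I+2c\Sigma)^{-1}m\big)^{-1/2}.\tag{1}$$

Here $\|m\|=1$ and $D_\Sigma(c)=\prod(1+2c\lambda)^{-1/2}$, taken over the eigenvalues of $\Sigma$. By analytic continuation, (1) holds for $\operatorname{Re}c>0$ with principal square roots.

### 3.2 The Order of a Criterion

**Definition 1:** An SCF has *order* $q<\infty$ if $\psi'$ is a sum of terms (polynomial of degree $q_l-1$)$\,\times\, e^{-c_ls}$, with distinct complex $c_l$ and $\sum_lq_l=q$. Otherwise its order is infinite. It is a *positive mixture* if all the $c_l$ are real and all the polynomials are positive constants.

For finite order, $\psi'\to0$ forces $\operatorname{Re}c_l>0$. Hence

$$\psi(s)=\psi(\infty)-\sum_lP_l(s)e^{-c_ls},\qquad \deg P_l=q_l-1.\tag{2}$$

Up to scaling and additive constants, the SCFs of order one are exactly the exponential criteria $1-e^{-ct^2}$. Every unbounded SCF has infinite order. This includes the Cauchy criterion $\ln(c+t^2)$ and Huber's criterion.

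### 3.3 Motivation and Problem Definition

**Definition 2:** A *stable rule* is a pair $\pm m$ of critical points of $J$ on $S^{d-1}$ with positive definite Hessian. We write $N_\rho(d,h)$ for the supremum of the number of stable rules over all $\Sigma_j$ and $\pi_j$.

For one source and the exponential criterion, (1) makes $J$ an increasing function of a Rayleigh quotient, so there is at most one stable rule.

Now take $c=1/2$ and two equal shares, with $\Sigma_1=diag\{(i+1)^2-1\}$ and $\Sigma_2=diag\{(d+2-i)^2-1\}$, $1\le i\le d$. Then $1-J$ is a positive multiple of

$$\Big(\sum_i\frac{m_i^2}{(i+1)^2}\Big)^{-1/2}+\Big(\sum_i\frac{m_i^2}{(d+2-i)^2}\Big)^{-1/2}.$$

By strict convexity this is at most $d+3$, with equality exactly on the coordinate axes. So two clean sources already give $d$ orthogonal minimizers. Our problem is to find how large $N_\rho(d,h)$ really is.

## 4 The Number of Stable Ratio Rules

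### 4.1 Criteria of Finite Order

**Theorem 1:** If $\rho$ has finite order $q$, then
$$N_\rho(d,h)\le(6q)^{qh}\binom{d+qh-1}{qh}.$$

**Theorem 2:** Suppose that $\rho$ has finite order $q$, that $h\ge2$, and that $k=\lfloor d/(4q^3h^2)\rfloor\ge2$. Then $N_\rho(d,h)\ge k^{qh-1}/8$. If $\rho$ is a positive mixture, then $N_\rho(d,h)\ge k^{qh}/8$.

Thus each exponential added to a positive mixture multiplies the worst-case count by a factor of order $d^h$, however small its coefficient is.

### 4.2 Criteria of Infinite Order

**Theorem 3:** Suppose that $\rho$ has infinite order. Fix $h\ge2$ and $0<\varepsilon<1$. The following hold for all sufficiently large $d$.

(a) $N_\rho(d,h)\ge\exp(0.009\sqrt{hd})$.

(b) There are $h$ sources with at least $2^{c_\varepsilon d^{1/3}}$ stable rules whose pairwise inner products are at most $\varepsilon$ in absolute value. The constant $c_\varepsilon>0$ depends only on $\varepsilon$.

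Since $qh-1>h$ whenever $q,h\ge2$, the three theorems give the following classification.

**Corollary:** Fix $h\ge2$. Every SCF has $N_\rho(d,h)=\Omega(d^h)$. The count is polynomially bounded in $d$ if and only if $\rho$ has finite order. It is $O(d^h)$ if and only if $\rho$ is an exponential criterion, up to scaling and an additive constant.

### 4.3 Convergence of RARR

For the first rule and centered data, the RARR update can be written as

$$m_{i+1}=m_i-\tfrac12\alpha_i\nabla_m\psi(\|x_i-mm^Tx_i\|^2)\big|_{m=m_i},\qquad\alpha_i=\alpha/(i+1).\tag{3}$$

A standard supermartingale argument shows that every rule we count is a possible output.

**Theorem 4:** Let $\rho$ be the exponential or the Cauchy criterion, and let the $x_i$ be independent draws from the pooled distribution. For each stable rule $m^*$, the probability that (3) converges to $m^*$ tends to $1$ as $m_1\to m^*$ and $\alpha\to0$.

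Stable rules survive small changes of the covariances, so we may assume that the pooled covariance has distinct eigenvalues. At most one of these limits is then its leading eigenvector. Bounding the data does not help. Conditioning on $\|x_i\|\le C$ changes $J$ by $o(1)$ in $C^2$ on compact sets as $C\to\infty$, so the stable rules persist and the same proof applies.

## 5 Multiple Source Construction

### 5.1 Quartic Models with Many Maxima

A *model* with signs $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ is a function

$$G(x)=x^TA_0x+\sum_{a=1}^n\sigma_a(x^TA_ax)^2,\qquad x\in S^{r-1},$$

with real symmetric $A_a$. An *extended model* has the same expression, but its quadratic forms act on $(x,\xi)$, where $x$ is a unit vector and $\xi$ is an unconstrained vector, possibly absent.

A compact set $K$ is a *trap* of a continuous function $f$ if $\max_Kf>\max_{\partial K}f$, where $\max\emptyset=-\infty$. The maximizers of $f$ on $K$ are the *peaks* of the trap. They are local maxima of $f$.

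We first produce traps for the largest eigenvalue of a real symmetric matrix polynomial

$$R(y)=R_0+\sum_{j=1}^n(y_jR_j+y_j^2Q_j).\tag{4}$$

**Lemma 1:** For $n\ge1$ and $k\ge2$, there is a polynomial (4) of size $(n+1)k-1$ such that $\lambda_{\max}R(y)$ has $\binom k2k^{n-1}$ disjoint traps.

The proof repeatedly adds a flat eigenvalue branch and perturbs it, in the spirit of Harnack's classical construction of real curves. The next two lemmas turn traps into models.

**Lemma 2:** Suppose that (4) has size $r_0$ and that $\lambda_{\max}R$ has $N$ disjoint traps. Then an extended model with $n$ squares, all with plus signs, and $(n+1)r_0$ variables has $N$ disjoint traps. At each of its peaks, $x$ is a leading eigenvector of $R$ at a peak of the corresponding trap.

**Lemma 3:** Suppose that an extended model with $n$ squares, all with plus signs, and $r_1$ variables has $N$ disjoint traps. Let $r\ge r_1+n+1$. Prescribe any list of signs that contains $n$ plus signs or has length at least $n+1$. Then some model on $S^{r-1}$ with these signs has $N$ distinct nondegenerate local maxima. Each can be made arbitrarily close to $(x,0)$ for a peak $(x,\xi)$ of the corresponding trap.

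### 5.2 Realizing a Model by Gaussian Sources

Let $p\ge2$ be even, $r$ odd, and $d\ge(p+1)r$. Consider one source with covariance

$$\Sigma_0=\big(diag\{\lambda_0,\dots,\lambda_p\}\otimes I_r\big)\oplus\lambda_*I,\qquad\lambda_0>\dots>\lambda_p>\lambda_*>0.$$

The last block is omitted if $d=(p+1)r$. By orthogonal invariance, the energy of this source is a function $\Phi(\nu_1,\dots,\nu_p,\nu_*)$, where $\nu_i$ is the squared length of the projection of $m$ on the eigenspace of $\lambda_i$.

**Lemma 4:** The function $\Phi$ extends analytically to a neighborhood of $0$, and its first partial derivatives at $0$ are positive. The eigenvalues can be chosen so that its Hessian in $\nu_1,\dots,\nu_p$ at $0$ has rank at least $\min(p,q)$.

**Lemma 5:** Let $h\ge2$, and take $p=2q$ if $q$ is finite. There is a list of signs with the following properties.

(a) Its length is $qh-1$ if $q$ is finite, and at least $hp-4$ otherwise. For a positive mixture, all the signs are plus.

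(b) Take any model on $S^{r-1}$ with these signs and finitely many of its nondegenerate local maxima. There are $h$ sources with stable rules arbitrarily close to the images of these maxima under a fixed linear isometry $R^r\to R^d$.

## 6 Conclusion and Future Work

For pooled Gaussian sources, the order of the criterion decides whether the worst-case number of stable rules is polynomial in the dimension. The exponential criterion is the unique best SCF by this measure, and even it allows $\Theta(d^h)$ stable rules.

Our results concern the first rule and the population energy. The minima we construct may be very shallow, and we prove no lower bound on the size of their basins. Two gaps remain. For criteria of finite order that are not positive mixtures, the bounds differ by a factor of order $d$. For the Cauchy criterion, we do not know whether $\sqrt d$ is the true growth of the exponent.

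## References

Améndola, C., A. Engström and C. Haase (2020). "Maximum number of modes of Gaussian mixtures." Information and Inference 9.

Auffinger, A., G. Ben Arous and J. Černý (2013). "Random matrices and complexity of spin glasses." Comm. Pure Appl. Math. 66. arXiv:1003.1129.

Bai, Z. and D. Lu (2024). "Variational characterization of monotone nonlinear eigenvector problems and geometry of self-consistent field iteration." SIAM J. Matrix Anal. Appl. 45.

Higuchi, I. and S. Eguchi (2004). "Robust principal component analysis with adaptive selection for tuning parameters." JMLR 5: 453-471.

Kamiya, H. and S. Eguchi (2001). "A class of robust principal component vectors." J. Multivariate Anal. 77.

Korn, F., A. Labrinidis, et al. (1998). "Ratio rules: a new paradigm for fast, quantifiable data mining." VLDB Conference.

Lerman, G. and T. Zhang (2014). "$\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers." Constructive Approximation 40.

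Maunu, T., T. Zhang and G. Lerman (2019). "A well-tempered landscape for non-convex robust subspace recovery." JMLR 20.

Morgan, A. and A. Sommese (1987). "A homotopy for solving general polynomial systems that respects m-homogeneous structures." Appl. Math. Comput. 24.

Xu, L. and A. Yuille (1995). "Robust principal component analysis by self-organizing rules based on statistical physics approach." IEEE Trans. Neural Networks 6(1): 131-143.

Yan, J., N. Liu, Q. Yang, B. Zhang, Q. Cheng and Z. Chen. "Ratio Rule Mining from Multiple Data Sources."

## Appendix

We repeatedly use the following consequence of compactness.

**Penalty principle.** Let $f_T\to f$ uniformly on a compact set $K$ as $T\to\infty$, and let $P\ge0$, all functions being continuous. Suppose that the maximum of $f$ on $K\cap\{P=0\}$ exceeds its maximum on $\partial K\cap\{P=0\}$. Then $K$ is a trap of $f_T-TP$ for large $T$, and its peaks accumulate only at maximizers of $f$ on $K\cap\{P=0\}$. The case $P=0$ says that traps survive small uniform perturbations.

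**Proof of Lemma 1:** First let $n=1$. Say that $(R,\ell)$, with $\ell\ge0$, is in state $(j,N)$ if:

1. $\lambda_{\max}R(y)<\ell$ for some real $y$;
2. $\det(\ell I-R(y))$ has at least $j$ simple roots in the open upper half-plane;
3. $\lambda_{\max}R$ has $N$ disjoint traps, on which it everywhere exceeds $\ell$.

The pair $R=-diag\{y^2+1,\dots,y^2+k^2\}$, $\ell=0$, is in state $(k,0)$. For $j\ge2$ we pass from $(j,N)$ to $(j-1,N+j-1)$ by adding one row and column. After $k-1$ steps we have size $2k-1$ and $\binom k2$ traps.

*Available perturbations.* Put $H(y)=\ell I-R(y)$. Let $z_1,\dots,z_{2j}$ be the $j$ roots and their conjugates, with null vectors $v_i$ chosen in conjugate pairs. Each $b_i(y)=H(y)v_i/(y-z_i)$ is a polynomial of degree at most one, and

$$b_i^TH^{-1}b_l=\frac{v_i^TH(y)v_l}{(y-z_i)(y-z_l)}.$$

For $i\ne l$ this is constant, because the numerator has degree at most two and vanishes at $z_i$ and $z_l$. For $i=l$ it is a constant plus $\gamma_i/(y-z_i)$, where $\gamma_i=v_i^TH'(z_i)v_i$. The root is simple, so $\operatorname{adj}H(z_i)$ is a nonzero multiple of $v_iv_i^T$, and Jacobi's formula gives $\gamma_i\ne0$.

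For $b=\sum\beta_ib_i$ with conjugate coefficients, the residues $\beta_i^2\gamma_i$ can therefore be prescribed freely in conjugate pairs. Hence every function $\varphi=P/\prod_{i}(y-z_i)$, with $P$ real of degree at most $2j$, equals $\kappa+b^TH^{-1}b$ for a real number $\kappa$ and a real vector polynomial $b$ of degree at most one.

*The step.* Choose $a_1<\dots<a_j$ such that $H$ is positive definite on $[a_1,a_j]$, and take
$$P=(y-a_1)^2\prod_{l=2}^j\big((y-a_l)^2+\eta^2\big).$$
At $\eta=0$, the function $\varphi$ has a trap inside each $(a_l,a_{l+1})$ and is positive there. Fix $\eta>0$ so small that these traps persist, and such that $\det H(a_l+\mathrm i\eta)\ne0$ for all $l$. Then fix $t>0$ so small that $\varphi>t$ on these traps and $(t-\varphi)\det H$ has a simple nonreal root near each $a_l+\mathrm i\eta$, $l\ge2$. Define

$$R^+=\begin{pmatrix}R&\sqrt\epsilon\,b\\ \sqrt\epsilon\,b^T&\ell+\epsilon\kappa\end{pmatrix},\qquad\ell^+=\ell+\epsilon t.$$

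Schur complements show that, as $\epsilon\to0$,
$$(\lambda_{\max}R^+-\ell)/\epsilon\to\varphi,\qquad\det(\ell^+I-R^+)/\epsilon\to(t-\varphi)\det H.$$
The first limit is uniform on $[a_1,a_j]$, and the second is coefficientwise. For small $\epsilon$, condition 1 holds at $a_1$, and condition 2 holds with $j-1$ roots by Hurwitz's theorem. The old traps persist and lie outside $[a_1,a_j]$, while this interval contains $j-1$ new ones. This gives condition 3.

*More variables.* Let $n\ge2$ and call the polynomial just built $\hat R$. In each of its traps choose a peak and a leading eigenvector there. Choose $v$ orthogonal to none of these eigenvectors. Put

$$R(y)=\begin{pmatrix}\hat R(y_1)&\eta v\mathbf 1^T\\ \eta\mathbf 1v^T&-T\,diag\{(y_j-l)^2\}\end{pmatrix},\tag{5}$$

where the new coordinates are indexed by $2\le j\le n$ and $1\le l\le k$. For a trap $K$ of $\hat R$, let
$$\Gamma_K(\theta)=\max_{y_1\in K}\lambda_{\max}\begin{pmatrix}\hat R(y_1)&\theta v\\ \theta v^T&0\end{pmatrix}.$$
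This function is convex. The peak value is positive, so the choice of $v$ gives $\Gamma_K(\theta)>\Gamma_K(0)$ for $\theta>0$. Hence $\Gamma_K$ is strictly increasing on $[0,\infty)$. Fix $\eta>0$ so small that $\Gamma_{\partial K}(\theta)<\Gamma_K(0)$ for all $0\le\theta\le\eta\sqrt n$ and all $K$.

Apply the penalty principle to $x^TR(y)x$, with $x$ on the sphere and $y\in K\times\prod_j[l_j-\frac13,l_j+\frac13]$, where $l_j\in\{1,\dots,k\}$. The penalty vanishes exactly when the new coordinates of $x$ are supported on pairs $(j,l_j)$ with $y_j=l_j$. The constrained maximum is $\Gamma_K(\eta\sqrt{n-1})$. On the boundary the value is either less than $\Gamma_K(0)$ or at most $\Gamma_K(\eta\sqrt{n-2})$. So all these sets are traps for large $T$. □

**Proof of Lemma 2:** Choose $\kappa>0$ such that every $\kappa I+Q_j$ is positive definite, and put $C_j=(\kappa I+Q_j)^{1/2}$. For $\|x\|=1$, let

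$$\begin{aligned}H(x,\xi,y)&=x^TR(y)x-\sum_j\|\xi_j-y_jC_jx\|^2\\&=x^TR_0x-\|\xi\|^2+\sum_jy_j(x^TR_jx+2\xi_j^TC_jx)-\kappa\|y\|^2.\end{aligned}$$

Then $G=\max_yH$ is an extended model with $n$ plus signs, and the maximizer $y(x,\xi)$ is continuous. For a trap $K$, put $K'=\{(x,\xi):y(x,\xi)\in K,\ \|\xi\|\le M\}$ with $M$ large. These sets are compact and disjoint.

The first expression for $H$ gives $G\le\max_K\lambda_{\max}R$ on $K'$, with strict inequality on $\partial K'$. Equality requires $y(x,\xi)$ to be a peak and $x$ to be a leading eigenvector there.

Conversely, take a peak $y^*$, a leading eigenvector $x^*$, and $\xi_j^*=y_j^*C_jx^*$. The strictly concave function $H(x^*,\xi^*,\cdot)$ has a local maximum at $y^*$. Hence $y(x^*,\xi^*)=y^*$, and equality is attained in $K'$. □

**Proof of Lemma 3:** Write the extended model as $f_0+\sum_{a=1}^nf_a^2$, with quadratic forms $f_a$. Unused signs are given the zero form. Suppose that the list has only $n_+<n$ plus signs, so that it has at least $n-n_++1$ minus signs. Add unconstrained variables $\zeta_0$ and $\zeta_a$, $a>n_+$, and use

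$$f_0+\sum_{a\le n_+}f_a^2+\sum_{a>n_+}\zeta_a^2-T\Big[(\zeta_0^2-\|x\|^2)^2+\sum_{a>n_+}(\zeta_0\zeta_a-f_a)^2\Big].$$

By the penalty principle, each trap $K$ gives a trap $K\times[\frac12,\frac32]\times[-M,M]^{n-n_+}$ for large $M$ and $T$. Bring the number of variables up to $r$ by adding unconstrained variables and subtracting their squares.

Let $\xi$ now denote all the unconstrained variables. The map $(x,\xi)\mapsto(x,\epsilon\xi)/\sqrt{1+\epsilon^2\|\xi\|^2}$ is a diffeomorphism onto an open subset of $S^{r-1}$. Replace each quadratic form $f(x,\xi)$ by $f(x,\xi/\epsilon)$. This gives a model whose pullback converges locally uniformly to the extended model as $\epsilon\to0$, so the traps persist.

Finally, add a small form $x^TAx$ to the model. At every point of the sphere, the map from $A$ to the tangential gradient of this form is onto. By Sard's theorem, almost every $A$ makes all critical points nondegenerate. Take one peak from each trap. The penalty principle gives the stated locations. □

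**Proof of Lemma 4:** Let $e_i$ be a unit eigenvector for $\lambda_i$. The energy at $\sqrt{1-\sum t_i^2}\,e_0+\sum t_ie_i$ is analytic and even in each $t_i$. It is therefore a convergent power series in the $\nu_i=t_i^2$.

*Derivatives.* Put $b_i=(1+2c\lambda_i)^{-1}$, and let $L_0(c)$ be the Laplace transform of the squared residual at $m=e_0$. Formula (1) becomes
$$L_0(c)\Big(1+2c\sum_{i\ne0}\nu_i(\lambda_0-\lambda_i)b_i\Big)^{-1/2}.$$
Let $f_i$ and $f_{il}$ be the probability densities with transforms $L_0b_i$ and $L_0b_ib_l$. They satisfy $f_i(0)=f_{il}(0)=f_{il}'(0)=0$.

By Section 3.1, each derivative of $\Phi$ at $0$ is the integral of $\psi$ against a signed measure independent of $\psi$. Differentiating the transform identifies these measures as $-(\lambda_0-\lambda_i)f_i'\,ds$ and $3(\lambda_0-\lambda_i)(\lambda_0-\lambda_l)f_{il}''\,ds$. Let $\mu=-d\psi'$, a nonzero finite positive measure on $(0,\infty)$. Integration by parts gives

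$$\partial_i\Phi(0)=(\lambda_0-\lambda_i)\int\psi'f_i\,ds>0,\qquad\partial_i\partial_l\Phi(0)=-3(\lambda_0-\lambda_i)(\lambda_0-\lambda_l)\int f_{il}\,d\mu.$$

*Reduction to a Hankel matrix.* Let $n=\min(p,q)$. By partial fractions, $b_1,\dots,b_n$ have the same span as $b_1,b_1b_2,\dots,b_1\cdots b_n$. So $(\int f_{il}\,d\mu)_{i,l\le n}$ is congruent to the matrix of $\mu$-integrals of the densities with transforms $L_0(b_1\cdots b_i)(b_1\cdots b_l)$.

Let $\lambda_0,\dots,\lambda_p\to1/(2\beta)$ and $\lambda_*\to0$. By Fourier inversion and dominated convergence, these densities converge uniformly to gamma densities. The entries tend to $\beta^{a+i+l}g_{a+i+l}(\beta)$, where $a=((p+1)r-1)/2$ is an integer and
$$g_i(\beta)=\int\frac{s^{i-1}e^{-\beta s}}{(i-1)!}\,d\mu(s),\qquad g_i'=-ig_{i+1}.$$
It suffices to show that $\det(g_{a+i+l}(\beta))_{i,l=1}^n\ne0$ for some $\beta>0$.

*Nonvanishing.* We use a variant of Kronecker's criterion for rational functions. Suppose the determinant vanishes identically. Let $k+1\le n$ be the smallest size of a leading minor that does so. Then $k\ge1$, since $g_i>0$. Work on an interval where the leading minor of size $k$ is nonzero.

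Define a linear functional on polynomials by $\Lambda_\beta(\xi^i)=g_{a+2+i}(\beta)$. There is a monic polynomial $\gamma_\beta(\xi)$ of degree $k$, smooth in $\beta$, with $\Lambda(\gamma\xi^i)=0$ for $0\le i\le k$. For any smooth family of polynomials $P$,
$$\frac d{d\beta}\Lambda(P)=\Lambda\big(\partial_\beta P-(a+2)\xi P-\xi^2\partial_\xi P\big).$$
Assume that $\Lambda(\gamma\xi^i)\equiv0$ for $i\le L$, where $L\ge k$, and take $P=\gamma^2\xi^{L-k}$. The left side is zero. The argument on the right is $\gamma$ times a polynomial of degree $L+1$ with leading coefficient $-(a+2+k+L)$. Hence $\Lambda(\gamma\xi^{L+1})\equiv0$.

By induction, the sequence $g_i(\beta)$ eventually satisfies a linear recurrence of order $k$. The Laplace transform of $\mu$ satisfies $\hat\mu(\beta-z)=\sum_{i\ge1}g_i(\beta)z^{i-1}$. So $\hat\mu$ is rational, with denominator of degree at most $k$. It is bounded on $[0,\infty)$. The transform $(\hat\mu(0)-\hat\mu(c))/c$ of $\psi'$ is therefore a strictly proper rational function with denominator of degree at most $k$. This gives $q\le k<n$, a contradiction. □

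**Proof of Lemma 5:** Take the eigenvalues from Lemma 4.

*Step 1: the base configuration.* For small $\theta>0$, put $u=(\sqrt{1-p\theta},\sqrt\theta,\dots,\sqrt\theta)\in R^{p+1}$ and $\nu^0=(\theta,\dots,\theta,0)$. Derivatives of $\Phi$ are now taken at $\nu^0$, with the convention $\partial_0\Phi=0$. Set
$$\omega_i=\partial_i\Phi-\theta\sum_{l=1}^p\partial_l\Phi\quad(i=0,\dots,p,*),\qquad W=diag\{\omega_0,\dots,\omega_p\},\qquad g=Wu.$$
Then $g\perp u$ and $g\ne0$. Let $O$ be the reflection that sends $g$ to $-g$ and fixes $g^\perp$. Take $O_1=I$ and $\pi_1=1/2$. For $j\ge2$, take $O_j=O$ and $\pi_j=1/(2h-2)$. The matrix $\bar W=\sum\pi_jO_jWO_j$ satisfies $\bar Wu=0$.

Let $V=\{\eta\in R^{p+1}:\sum\eta_i=0\}$, with coordinates $\eta_1,\dots,\eta_p$. Define a quadratic form $Q$ on $V^h$ and a linear map $L:u^\perp\to V^h$ by
$$Q(\eta)=\tfrac12\sum_j\pi_j\Phi''[\eta^j,\eta^j],\qquad Lz=(2u\circ O_jz)_j.$$
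As $\theta\to0$, the matrix $\bar W$ stays uniformly positive definite on $u^\perp$, while $Q(Lz)=O(\theta)\|z\|^2$. Fix $\theta$ so small that:

- both $z^T\bar Wz$ and $z^T\bar Wz+Q(Lz)$ are positive definite on $u^\perp$;
- $\omega_*>0$;
- $\Phi''$ has rank at least $\min(p,q)$ on $V$.

Put $\tilde Q(\eta)=\min_{z\perp u}[z^T\bar Wz+Q(\eta+Lz)]$. On any subspace containing the range of $L$, the forms $Q$ and $\tilde Q$ have the same inertia. Indeed, the bracket splits as a positive definite form in $z$ plus $Q$ after shifting $\eta$, and as a positive definite form plus $\tilde Q$ after completing the square in $z$.

*Step 2: admissible rotations.* Let $\epsilon_1=1$ and $\epsilon_j=-1$ for $j\ge2$. Define
$$\ell_1(\eta)=\sum_j\pi_j\sum_{i=0}^p\omega_i\eta_i^j,\qquad\ell_2(\eta)=\sum_j\epsilon_j\pi_j\sum_{i=0}^p\omega_i^2\eta_i^j.$$
Given $\eta\in V^h$, choose skew-symmetric matrices $K_j$ with $2u\circ K_ju=\eta^j$. This is possible because $z\mapsto2u\circ z$ maps $u^\perp$ onto $V$. Put $\dot W=\sum\pi_jO_j(WK_j-K_jW)O_j$. Direct multiplication gives
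$$u^T\dot Wu=\ell_1(\eta),\qquad g^T\dot Wu=\ell_2(\eta)/2.$$

Suppose that $\eta$ lies in $Y=\ker\ell_1\cap\ker\ell_2$. Then $v=\dot Wu$ is orthogonal to $u$ and $g$. Adding $(vg^T-gv^T)/(\pi_1\|g\|^2)$ to $K_1$ leaves $K_1u$ unchanged and makes $\dot Wu=0$.

Let $n$ be the rank of $\tilde Q$ on $Y$. Choose $\tilde Q$-orthogonal vectors $\eta_{(1)},\dots,\eta_{(n)}\in Y$ with $\tilde Q(\eta_{(a)})=-\sigma_a\in\{\pm1\}$. These $\sigma_a$ form our list of signs. Let $K_{ja}$ be the matrices for $\eta_{(a)}$, adjusted so that $\dot Wu=0$. Let $K_{j0}$ be matrices for any $\eta$ with $\ell_1(\eta)=1$.

*Step 3: proof of (b).* Given a model with matrices $A_0,\dots,A_n$, define the orthogonal matrices
$$U_j=\Big[\exp\Big(\delta\sum_{a=1}^nK_{ja}\otimes A_a+\delta^2K_{j0}\otimes A\Big)(O_j\otimes I_r)\Big]\oplus I,$$
where the symmetric matrix $A$ is chosen below. Take $\Sigma_j=U_j^T\Sigma_0U_j$. On the sphere use the coordinates
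$$m=\frac{u\otimes x+\delta Z}{\sqrt{1+\delta^2\|Z\|^2}},\qquad x\in S^{r-1},\quad Z\perp u\otimes R^r.$$
Write $Z=z\otimes x+Z'$, with $z\perp u$ and $Z'\perp R^{p+1}\otimes x$. Put $\eta(x)=\sum_a(x^TA_ax)\eta_{(a)}$.

The squared projections $\nu_0,\dots,\nu_p$ of $U_jm$ equal $u\circ u+\delta(Lz+\eta(x))^j+O(\delta^2)$, and $\nu_*=O(\delta^2)$. Expand $\Phi$ at $\nu^0$. Its linear term is exactly the quadratic form of $(W\otimes I_r)\oplus\omega_*I$ evaluated at $U_jm$. Sum over $j$, and use $\bar Wu=0$ and $\dot Wu=0$ for each $a\ge1$. We obtain

$$\frac{J(m)-\Phi(\nu^0)}{\delta^2}=x^T(A+A')x+z^T\bar Wz+Q(\eta(x)+Lz)+Z'^T\big[(\bar W\otimes I_r)\oplus\omega_*I\big]Z'+O(\delta).$$

Here $A'$ comes from the terms of the exponentials that are quadratic in $A_1,\dots,A_n$, and it does not depend on $A$. Choose $A=-A_0-A'$.

The left side extends smoothly to $\delta=0$. At $\delta=0$ it is a strictly convex quadratic in $Z$, whose minimum is $-x^TA_0x+\tilde Q(\eta(x))=-G(x)$. So every nondegenerate local maximum $x$ of $G$ gives a nondegenerate local minimum at $\delta=0$. By the implicit function theorem it persists for small $\delta$. The resulting stable rule tends to $u\otimes x$.

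*Step 4: proof of (a).* If $q$ is infinite, then $Q$ and $\tilde Q$ have rank $hp$. Restriction to a subspace of codimension at most two lowers the rank by at most four.

Let $q$ be finite. For positive $\nu=(\nu_0,\dots,\nu_p)$, put
$$F(\nu)=\sum_lP_l(-\partial_c)\Big[D_{\Sigma_0}(c)\Big(\sum_i\frac{\nu_i}{1+2c\lambda_i}\Big)^{-1/2}\Big]_{c=c_l}.$$
By (1) and (2), $\Phi=\psi(\infty)-F$ when $\sum_{i=0}^p\nu_i=1$. Thus $F$ is positive, and it is homogeneous of degree $-1/2$. Its derivatives below are taken at $u\circ u$.

Let $\Delta(\lambda)=\prod_l(1+2c_l\lambda)^{q_l}$, a real polynomial of degree $q$. The function $F$ depends on $\nu$ only through
$$\Gamma\nu=\Big(\sum_i\nu_i\lambda_i^k/\Delta(\lambda_i)\Big)_{0\le k<q}\in R^q.$$
Since $F''$ has rank at least $q$ on $V$, this rank is exactly $q$ and $\Gamma V=R^q$. So $Q$ has rank $qh$.

Choose $\eta^*\in V$ with $\Gamma\eta^*=\Gamma(u\circ u)$. By Euler's identities, the $Q$-inner product of $(\eta^*,\dots,\eta^*)$ with any $\eta$ is $-\frac34\ell_1(\eta)$, and $\ell_1(\eta^*,\dots,\eta^*)=F/2\ne0$. Thus $\ker\ell_1$ is the $Q$-orthogonal complement of a vector on which $Q$ is nonzero, and $Q$ has rank $qh-1$ there. This subspace contains the range of $L$, because $\ell_1(Lz)=2z^T\bar Wu=0$. Hence $\tilde Q$ also has rank $qh-1$ on it. For a positive mixture $F$ is convex, so both forms are negative semidefinite and all signs are plus.

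It remains to show that imposing $\ell_2=0$ costs no rank. Differentiating $F$ gives $\omega_i=P(\lambda_i)/\Delta(\lambda_i)$ with $\deg P\le q$. The highest derivative in $P_l(-\partial_c)$ produces a pole of exact order $q_l$ at $-1/(2c_l)$, so $P$ is coprime to $\Delta$.

Suppose that $\sum\omega_i^2\eta_i$ vanished on $V\cap\ker\Gamma$. Then $\omega_i^2=\tilde P(\lambda_i)/\Delta(\lambda_i)$ for some $\tilde P$ of degree at most $q$. The polynomial $P^2-\tilde P\Delta$ would have degree at most $2q$ and $p+1=2q+1$ roots. So $\Delta$ would divide $P^2$, which is impossible.

Hence some $\eta^\circ\in V\cap\ker\Gamma$ has $\sum\omega_i^2\eta_i^\circ\ne0$. Adding multiples of $(\eta^\circ,0,\dots,0)$ adjusts $\ell_2$ freely and changes neither $\ell_1$ nor $\tilde Q$. Therefore $n=qh-1$. □

**Proof of Theorem 1:** Put $n=qh$. By (1) and (2), on the sphere $\psi(\infty)-J$ equals
$$F(m)=\sum_{j,l}\pi_jP_l(-\partial_c)\Big[D_{\Sigma_j}(c)\big(m^T(I+2c\Sigma_j)^{-1}m\big)^{-1/2}\Big]_{c=c_l}.$$
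This function is positive and homogeneous of degree $-1$ on $R^d\setminus\{0\}$.

List the matrices $\partial_c^k(I+2c\Sigma_j)^{-1}|_{c=c_l}$, $k<q_l$, as $B_1,\dots,B_n$. Call an index *basic* if $k=0$, and let the index $1$ be basic. Put $z_a=(m^TB_am)^{-1/2}$ for basic $a$, and $z_a=m^TB_am$ otherwise. Then $F$ is a polynomial in $z$ of degree at most $3q-2$. Hence $\nabla F=\sum_ay_a(z)B_am$, with polynomials $y_a$ of degree at most $3q$.

If $u$ is a stable rule, then $m=F(u)^{1/3}u$ is a critical point of $F+m^Tm/2$. It is nondegenerate, since the radial second derivative is $3$, the tangential Hessian is definite, and the mixed terms vanish. The point $([m],z)\in\mathbb{CP}^{d-1}\times\mathbb C^n$ solves the $d+n-1$ equations

$$\Big(I+\sum_ay_a(z)B_a\Big)m=0,\qquad\begin{cases}z_1^2\,m^TB_1m=z_a^2\,m^TB_am,&a>1\text{ basic},\\ z_az_1^2\,m^TB_1m=m^TB_am,&a\text{ not basic}.\end{cases}$$

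This solution is isolated. For a nearby solution, choose the nearby representative $m$ with $z_1^2m^TB_1m=1$. Then $z$ is given by its defining formulas, so $m$ is a complex critical point of $F+m^Tm/2$. By nondegeneracy it is the original one.

The multihomogeneous Bézout theorem (Morgan and Sommese 1987) states that a square system on this space, with degrees $e_i$ in $m$ and at most $f_i$ in $z$, has at most as many isolated solutions as the coefficient of $\alpha^{d-1}\beta^n$ in $\prod(e_i\alpha+f_i\beta)$. Here we may use $(\alpha+3q\beta)^d(2\alpha+3q\beta)^{n-1}$, whose coefficient is at most $2^{n-1}(3q)^n\binom{d+n-1}{n}$. □

**Proof of Theorem 2:** Take $n=qh-1$ for a positive mixture. Otherwise $q\ge2$, and we take $n=qh-2$. Let $r$ be the least odd integer that is at least $(qh)^2k$. Then $(2q+1)r\le4q^3h^2k\le d$, so Lemma 5 supplies a list of signs to which Lemma 3 applies.

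Lemmas 1, 2 and 3 need at most $(n+1)^2k\le r$ variables. They give a model with these signs and $\binom k2k^{n-1}\ge k^{n+1}/4$ nondegenerate local maxima. Apply Lemma 5, and divide by two to identify $m$ with $-m$. □

**Proof of Theorem 3:** (a) A cubic form on $S^{n-1}$ with independent standard Gaussian tensor coefficients is almost surely a Morse function. Its expected number of local minima is $\exp((\kappa+o(1))n)$, where $\kappa=\frac12\ln2-\frac13>0.0132$ (Auffinger, Ben Arous et al. 2013, equation (2.21) and Section 3). So some cubic form $C$ has at least $\exp((\kappa-o(1))n)$ disjoint traps.

Write $C(z)=\sum_jz_jf_j(z)$ with quadratic forms $f_j$. On $S^n$, consider the model
$$G(x_0,z)=\sum_{j=1}^n\big(2x_0z_j+f_j(z)/T\big)^2.$$
With $x_0=\cos\phi$ and $z=v\sin\phi$, where $\|v\|=1$, we have
$$T(G-1)=-T\cos^22\phi+4\cos\phi\sin^3\phi\;C(v)+O(1/T).$$
By the penalty principle, every trap $K$ of $C$ gives a trap $[\pi/8,3\pi/8]\times K$ of $G$ for large $T$.

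Take $n=hp-5$ and $r=2n+3$, where $p$ is the largest even integer with $(p+1)r\le d$. Then $n=(1+o(1))\sqrt{hd/2}$. Lemmas 3 and 5 give the claim, because $\kappa/\sqrt2>0.009$.

(b) Fix an integer $k\ge4^{2/\varepsilon}$ and a number $M>\sqrt{2/\varepsilon}$. At most $2^nk^{n-\varepsilon n/2}$ words of $\{1,\dots,k\}^n$ agree with a given word in $\varepsilon n/2$ or more places. The greedy Gilbert–Varshamov argument therefore gives $2^n$ words, any two of which agree in fewer than $\varepsilon n/2$ places.

Use the matrix (5) with $\hat R$ replaced by the scalar $-M$, with $\eta v=1/\sqrt n$, and with $1\le j\le n$. Apply the penalty principle on the box around a word $l$. If exactly $i\ge1$ of the equalities $y_j=l_j$ hold, the constrained maximum is
$$\lambda_{\max}\begin{pmatrix}-M&\sqrt{i/n}\\ \sqrt{i/n}&0\end{pmatrix},$$
and for $i=0$ it is $-M$. These values increase strictly with $i$, so the box is a trap for large $T$.

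The leading eigenvectors at its peaks tend to $\pm x_l$. The unit vector $x_l$ has first entry at most $1/M$ in absolute value, equal entries at the $n$ positions $(j,l_j)$, and zeros elsewhere. For distinct chosen words,
$$|x_l^Tx_{l'}|\le M^{-2}+\varepsilon/2<\varepsilon.$$
Lemmas 2, 3 and 5 preserve these strict inequalities. They require $r=O(kn^2)$ and $p=O(n)$, so any $d\ge C_\varepsilon n^3$ suffices. □

**Proof of Theorem 4:** For these two criteria, $J$ is smooth on $R^d$. For a unit vector $u$,
$$J(tu)=E\,\psi\big(\|X-uu^TX\|^2+(1-t^2)^2(u^TX)^2\big),$$
where $X$ has the pooled distribution. At $t=1$ the radial derivative vanishes for every $u$, and the second radial derivative is positive. Hence $m^*$ is a nondegenerate local minimum in $R^d$.

Put $V_i=\|m_i-m^*\|^2$. There are $b,\kappa,C>0$ such that, whenever $V_i<b$,
$$E\{V_{i+1}\mid m_1,\dots,m_i\}\le(1-\kappa\alpha_i)V_i+C\alpha_i^2.$$
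So $V_i+C\sum_{l\ge i}\alpha_l^2$, stopped when $V_i$ first reaches $b$, is a nonnegative supermartingale. The probability that it is ever stopped is at most $(V_1+C\sum\alpha_i^2)/b$, which tends to zero as $m_1\to m^*$ and $\alpha\to0$. On the event that it is never stopped, $V_i$ converges and $\sum\alpha_iV_i<\infty$ almost surely. Since $\sum\alpha_i=\infty$, the limit is zero. □
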